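# Non-linear preconditioning and the entry complexity of block-separable saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We count the applications of single block entries of the coupling operator that are needed to solve a bilinear saddle point problem with block-separable, strongly convex primal and dual terms. Normalise the moduli of convexity to one, and suppose the norms of the $n$ block rows and columns have known bounds, each at least one. We introduce a doubly stochastic, non-linearly preconditioned proximal method. To reduce the expected squared error by the factor $\varepsilon$, it applies an entry with row bound $r$ and column bound $r'$ an expected $O(\min\{r,r'\}\log(n/\varepsilon))$ times. For blocks of unrestricted dimension and $\varepsilon\le\min\{1/n,1/200\}$, this is optimal among all randomised algorithms up to an absolute constant, for every sparsity pattern and all costs of the entries.

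If only a common bound $\kappa\ge1$ on the entries is known, the method needs on average $O(\kappa\sqrt k\log(n/\varepsilon))$ applications per entry, where $k$ is the degeneracy of the pattern. Under the same conditions on the dimension and on $\varepsilon$, every pattern has a sub-pattern on which this is optimal up to a factor $O(\log(2n/k))$.

## 1 Introduction

Many problems of imaging, learning and network optimisation have the saddle point form

$$
\min_x\max_y\ \sum_j G_j(x_j)+\sum_{\ell,j}\langle K_{\ell j}x_j,y_\ell\rangle-\sum_\ell F_\ell^*(y_\ell), \tag{S}
$$

where the convex functions $G_j$ and $F^*_\ell$ are simple and most of the work lies in applying the *entries* $K_{\ell j}$. Suppose for now that all these functions are 1-strongly convex and that all norms below are at least one. The method of Chambolle and Pock [9] then applies every entry about $\|K\|$ times per digit of accuracy.

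Randomisation replaces $\|K\|$ by smaller quantities. Stochastic primal–dual and accelerated coordinate methods [1, 2, 4, 8, 24] sample a block row, at best with a frequency proportional to its norm, and apply all entries of that row. By symmetry one may sample columns instead. Summing over the non-zero entries, bounds of this type give the cost

$$
\min\Bigl\{\sum_{(\ell,j)}\|K_{\ell\,\cdot}\|,\ \sum_{(\ell,j)}\|K_{\cdot\, j}\|\Bigr\} \tag{1}
$$

per digit. Valkonen [18] developed testing and non-linear preconditioning of the proximal point method in order to construct *doubly stochastic* methods, which sample both kinds of blocks and adapt the step lengths to each block [19]. Other such methods appear in [21, 22]. It is natural to ask how much this freedom can gain.

We show that the minimum in (1) can be moved inside the sum. The cost per digit becomes

$$
\sum_{(\ell,j)}\min\bigl\{\|K_{\ell\,\cdot}\|,\ \|K_{\cdot\, j}\|\bigr\}. \tag{2}
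$$

For blocks of unrestricted dimension, no algorithm has a better guarantee in terms of the pattern and these norms, up to an absolute constant. For entries of norm at most $\kappa$, the average of the terms in (2) is at most $\kappa\sqrt{2k}$, where $k$ is the *degeneracy* of the pattern: the largest minimum degree of a subgraph. On forests and planar patterns, for example, the cost is therefore the same as if the entries did not interact, however large $\|K\|$ is.

In Section 2 we develop the method and prove the upper bounds (Theorem 2.4 and Corollary 2.6). The preconditioner contains the non-smooth functions themselves. This makes the recursion for the arguments of the proximal maps linear, so each entry can be left alone until the less frequently sampled of its two blocks is drawn. We also treat merely convex problems on bounded domains.

In Section 3 we prove lower bounds for arbitrary adaptive randomised algorithms, using quadratic problems with high-dimensional blocks. Theorem 3.2 matches (2) for every pattern. Theorem 3.4 shows that the factor $\sqrt k$ is necessary, up to a logarithm, on every pattern of minimum degree $k$. The hard problem lives on the tree of walks in the pattern. To solve it, an algorithm must arrange for a long random walk to be a subsequence of its queries.

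Among other related work, Carmon, Jin, Sidford and Tian [7] sample single entries with variance reduction. Their Euclidean bound involves the $\ell_1$ norms of the rows and columns, and in general neither it nor (2) dominates the other. Lower bounds for a single entry are given in [23], for finite sums in [14, 20], and for other block oracles in [15, 16].

## 2 A non-linearly preconditioned block-proximal iteration

### 2.1 Notation and general setup

A *pattern* is a finite simple graph $\Gamma=(V,E)$ with $n\ge2$ vertices, none of them isolated. We write $d_v$ for the degree of $v$. Let $U=\bigoplus_{v\in V}U_v$ be a sum of real Hilbert spaces, with block projections $P_v$. We seek $\widehat u$ satisfying

$$
0\in\partial G(\widehat u)+S\widehat u,\qquad G(u)=\sum_{v\in V}G_v(u_v). \tag{P}
$$

Each $G_v$ is convex, proper and lower semicontinuous. The operator $S$ is bounded and skew-adjoint, and its entry $S_{wv}:U_v\to U_w$ vanishes unless $vw\in E$.

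Problem (S) is the bipartite case, with $u=(x,y)$ and $S(x,y)=(K^*y,-Kx)$. The number $\|SP_v\|$ is then the norm of a block column of $K$ for a primal block $v$, and of a block row for a dual block.

Unless stated otherwise, every $G_v$ is 1-strongly convex, so $\widehat u$ exists and is unique. Block-dependent moduli $\gamma_v>0$ reduce to this case in the variables $\sqrt{\gamma_v}\,u_v$, in which the entries become $S_{wv}/\sqrt{\gamma_v\gamma_w}$.

An *algorithm* receives the pattern, the spaces, a starting point $u^0$ and a full description of $G$. It accesses $S$ through *queries*. In a query it chooses an edge $e=vw$, a direction and a vector $\xi\in U_v$, pays a cost $c_e>0$, and receives $S_{wv}\xi$. Its choices and its output $u$ may be any measurable functions of its input, the earlier answers and a random seed. It has *accuracy* $\varepsilon\in(0,1)$ on a class of problems if, on each of them,

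$$
\mathbb E\|u-\widehat u\|^2\le\varepsilon\|u^0-\widehat u\|^2 .
$$

The *complexity* of a class is the infimum of the worst-case expected cost over such algorithms. We consider two classes, both without restriction on the dimensions of the $U_v$.

- **Row and column bounds.** Given numbers $r_v\ge1$, we require $\|SP_v\|\le r_v$. We denote the complexity by $\mathcal N(\Gamma,r,c,\varepsilon)$, and set
$$
\mathcal R:=\sum_{e=vw\in E}c_e\min\{r_v,r_w\}.
$$
- **Entrywise bounds.** Given $\kappa\ge1$, we require $\|S_{wv}\|\le\kappa$ and take $c_e=1$. We denote the complexity by $\mathcal N_{\rm ent}(\Gamma,\kappa,\varepsilon)$.

All logarithms are natural.

### 2.2 Basic estimates

Fix probabilities $\pi_v>0$ with sum one and a number $h>0$. Set

$$
\tau_v:=h/\pi_v,\qquad \Pi:=\sum_v\pi_vP_v,\qquad T:=\sum_v\tau_vP_v .
$$

Starting from $b^0:=u^0-TSu^0$, on iteration $i\ge0$ we draw an independent vertex $v$ with law $\pi$, and set

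$$
\begin{aligned}
a^{i+1}&:=(I+\Pi)^{-1}\bigl(b^i+\Pi u^i-hSu^i\bigr),\\
z^{i+1}&:=(I+T\partial G)^{-1}(a^{i+1}),\\
u^{i+1}&:=u^i+P_v(z^{i+1}-u^i),\\
b^{i+1}&:=a^{i+1}-ST(u^{i+1}-u^i).
\end{aligned} \tag{A}
$$

Only the block $v$ of $a^{i+1}$ and $z^{i+1}$ will actually be computed. The full vectors serve the analysis, and they do not depend on the draw of iteration $i$.

To see the preconditioner, let

$$
\phi(u):=\tfrac12\|u\|^2+\sum_v\tau_vG_v(u_v).
$$

Then $a^{i+1}=z^{i+1}+Tg^{i+1}\in\partial\phi(z^{i+1})$ for some $g^{i+1}\in\partial G(z^{i+1})$. With $\bar u^i:=u^i+\Pi^{-1}(u^i-u^{i-1})$, the method reads for $i\ge1$ as

$$
0=h\bigl(g^{i+1}+S\bar u^i\bigr)+\Pi(z^{i+1}-u^i)+(a^{i+1}-a^i). \tag{PP}
$$

The last term is a non-linear preconditioner of the kind considered in [18]. The extrapolation $\bar u^i$ is that of [8], and the pull towards $u^i$ resembles the retraction in [3]. Using the objective as a mirror map has precedents in [13, 14] and, in continuous time, in [5].

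We measure the distance to the solution by

$$
\mathcal L^i:=\Psi(b^i)+\tfrac12\|u^i-\widehat u\|^2,\qquad
\Psi(a):=\phi^*(a)+\phi(\widehat u)-\langle a,\widehat u\rangle\ge0 .
$$

We write $\widehat g:=-S\widehat u\in\partial G(\widehat u)$, and $\mathbb E_i$ for the expectation over the draw of iteration $i$.

**Theorem 2.1.** *Let $\widehat u$ solve (P), where the $G_v$ need only be convex, and suppose $\|SP_v\|\le r_v$ for all $v$. Then (A) satisfies the descent inequality*

$$
\mathbb E_i\mathcal L^{i+1}+h\langle g^{i+1}-\widehat g,z^{i+1}-\widehat u\rangle
+\sum_v\frac{\pi_v(1-\tau_v^2r_v^2)}2\|z_v^{i+1}-u_v^i\|^2\le\mathcal L^i. \tag{DI}
$$

The step length $\tau_v$ is thus limited only by the bound $r_v$ of its own block.

*Proof.* Drop the index $i+1$ from $a$, $z$ and $g$, and let $\delta:=z-u^i$. Since $\phi$ is 1-strongly convex, $\Psi$ is convex with a 1-Lipschitz gradient, and $\nabla\Psi(a)=z-\widehat u$. We use convexity between $b^i$ and $a$, and smoothness between $a$ and $b^{i+1}=a-\tau_vSP_v\delta$. This gives

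$$
\Psi(b^{i+1})\le\Psi(b^i)+\langle z-\widehat u,b^{i+1}-b^i\rangle+\tfrac12\tau_v^2r_v^2\|\delta_v\|^2. \tag{3}
$$

As $\Pi T=hI$, we have

$$
a-b^i=\Pi(u^i-a)-hSu^i=-\Pi\delta-h(g+Su^i),\qquad \mathbb E_i[b^{i+1}-a]=-hS\delta .
$$

Therefore

$$
\mathbb E_i[b^{i+1}-b^i]=-\Pi\delta-h(g+Sz). \tag{4}
$$

Expanding the square in the sampled block gives

$$
\mathbb E_i\tfrac12\|u^{i+1}-\widehat u\|^2=\tfrac12\|u^i-\widehat u\|^2+\langle z-\widehat u,\Pi\delta\rangle-\tfrac12\sum_v\pi_v\|\delta_v\|^2. \tag{5}
$$

Take the expectation of (3), insert (4), and add (5). The terms $\langle z-\widehat u,\Pi\delta\rangle$ cancel. Skew-adjointness gives $\langle g+Sz,z-\widehat u\rangle=\langle g-\widehat g,z-\widehat u\rangle$, and (DI) follows. ∎

From now on, let $\rho_v\in[r_v,2r_v)$ be a power of two, and take

$$
\Sigma:=\sum_v\rho_v,\qquad \pi_v:=\frac{\rho_v}\Sigma,\qquad h:=\frac1{2\Sigma},\qquad\text{so that}\quad\tau_v=\frac1{2\rho_v}. \tag{6}
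$$

**Proposition 2.2 (Linear convergence).** *Suppose the $G_v$ are 1-strongly convex and $r_v\ge\max\{1,\|SP_v\|\}$. With the parameters (6),*

$$
\mathbb E\|u^i-\widehat u\|^2\le2n\Bigl(1+\frac1{5\Sigma}\Bigr)^{-i}\|u^0-\widehat u\|^2 .
$$

*In particular, $\lfloor6\Sigma\log(2n/\varepsilon)\rfloor$ iterations give accuracy $\varepsilon$.*

*Proof.* Keep the notation of the previous proof, and set $\mu:=\langle g-\widehat g,z-\widehat u\rangle\ge\|z-\widehat u\|^2$. The subgradient inequality at $\widehat u_v$ and $\tau_v\le1/2$ give

$$
\Psi(a)=\tfrac12\|z-\widehat u\|^2+\sum_v\tau_v\bigl[G_v(\widehat u_v)-G_v(z_v)-\langle g_v,\widehat u_v-z_v\rangle\bigr]\le\mu .
$$

Since $\|b^{i+1}-a\|\le\|\delta\|/2$, smoothness and Young's inequality yield $\Psi(b^{i+1})\le\frac32\mu+\frac14\|\delta\|^2$. Since $\|u^{i+1}-z\|\le\|\delta\|$, we also have $\frac12\|u^{i+1}-\widehat u\|^2\le\mu+\|\delta\|^2$. Hence, for every draw,

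$$
\mathcal L^{i+1}\le\tfrac52\mu+\tfrac54\|\delta\|^2 .
$$

As $\pi_v\ge2h$ and $\tau_vr_v\le1/2$, the last two terms on the left of (DI) sum to at least $h(\mu+\frac34\|\delta\|^2)$. Thus $(1+\frac25h)\,\mathbb E_i\mathcal L^{i+1}\le\mathcal L^i$.

It remains to bound $\mathcal L^0$. Both $\Psi$ and $\nabla\Psi$ vanish at $\widehat u-TS\widehat u$, so $\Psi(b^0)\le\frac12\|(I-TS)(u^0-\widehat u)\|^2$. From $\|ST\xi\|\le\frac12\sum_v\|\xi_v\|$ we get $\|TS\|=\|ST\|\le\sqrt n/2$. Consequently

$$
2\mathcal L^0\le\bigl[1+(1+\sqrt n/2)^2\bigr]\|u^0-\widehat u\|^2\le2n\|u^0-\widehat u\|^2 .
$$

The iteration count follows from $\Sigma\ge2$ and $\log(1+1/(5\Sigma))\ge1/(5.5\,\Sigma)$. ∎

### 2.3 Evaluation of the entries

As written, (A) applies all of $S$ on every iteration. To avoid this, we let each edge be *owned* by its endpoint with the smaller $\rho_v$, breaking ties arbitrarily. Let $\mathrm{Out}(v)$ consist of the neighbours joined to $v$ by edges that $v$ owns, and $\mathrm{In}(v)$ of its other neighbours.

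**Proposition 2.3 (Lazy evaluation).** *After two initial queries on each edge, the iterates $u^i$ of (A) can be computed exactly as follows. An iteration that draws $v$ uses one proximal map of $G_v$, two queries on each edge owned by $v$, and no other queries.*

*Proof.* Let $\beta_v:=1/(1+\pi_v)$ and $s_v^i:=\sum_{w\in\mathrm{In}(v)}S_{vw}u_w^i$. The initial products $S_{vw}u^0_w$ determine $b^0$ and $s^0$. For every vertex $w$ and every $\beta\in\{\beta_v: v\in\mathrm{In}(w)\}$, define

$$
f^0_{w,\beta}:=0,\qquad f^{i+1}_{w,\beta}:=\beta\bigl(f^i_{w,\beta}+hu_w^i\bigr)+\tau_w(u_w^{i+1}-u_w^i). \tag{7}
$$

For every vertex $v$, define

$$
y_v^0:=b_v^0,\qquad y_v^{i+1}:=\beta_v\bigl(y_v^i+\pi_vu_v^i-hs_v^i\bigr)-\sum_{w\in\mathrm{In}(v)}\tau_wS_{vw}(u_w^{i+1}-u_w^i). \tag{8}
$$

Induction on $i$ in (A) shows that $b_v^i=y_v^i-\sum_{w\in\mathrm{Out}(v)}S_{vw}f^i_{w,\beta_v}$, and that

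$$
a_v^{i+1}=\beta_v\Bigl(y_v^i+\pi_vu_v^i-hs_v^i-\sum_{w\in\mathrm{Out}(v)}S_{vw}\bigl(f^i_{w,\beta_v}+hu_w^i\bigr)\Bigr). \tag{9}
$$

When $v$ is drawn, (9) costs one query per owned edge, and one proximal map then gives $u_v^{i+1}$. A second query per owned edge gives $S_{wv}(u_v^{i+1}-u_v^i)$ for $w\in\mathrm{Out}(v)$. These are the only new products needed to update $s$ and $y$. The recursion (7) needs none. ∎

We now obtain the main upper bound.

**Theorem 2.4.** *Suppose the $G_v$ are 1-strongly convex and $r_v\ge\max\{1,\|SP_v\|\}$. The method (A) with the parameters (6) attains accuracy $\varepsilon$ with an expected number of at most*

$$
26\min\{r_v,r_w\}\log(2n/\varepsilon)
$$

*queries on each edge $vw$. Hence $\mathcal N(\Gamma,r,c,\varepsilon)\le26\,\mathcal R\log(2n/\varepsilon)$ for all costs $c$.*

*Proof.* The owner of $vw$ is drawn with probability $\min\{\rho_v,\rho_w\}/\Sigma$. By Propositions 2.2 and 2.3, the expected number of queries on $vw$ is at most $2+12\min\{\rho_v,\rho_w\}\log(2n/\varepsilon)$. Now use $\rho_v<2r_v$ and $r_v\ge1$. ∎

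**Remark 2.5 (Arithmetic cost).** The recursion (7) has the form $f\mapsto\beta(f+\text{constant})$ until $w$ is drawn. The same holds for (8) until $v$ or a vertex of $\mathrm{In}(v)$ is drawn. Both can therefore be advanced in closed form when they are needed.

There are $O(\log(2\max_vr_v))$ distinct values of $\beta$. An iteration thus takes $O(|\mathrm{Out}(v)|+\log(2\max_vr_v))$ operations on single blocks, counting a scalar power or a random draw as one operation. For $r_v=\max\{1,\|SP_v\|\}$ we have $r_v\le\sum_{w\sim v}\min\{r_v,r_w\}$, so $\Sigma\le4\mathcal R$ under unit costs. The number of proximal maps then has the same order as our bound on the queries, and the number of block operations is larger by at most the above logarithm. For scalar blocks this bounds the running time.

### 2.4 Examples and consequences

**Corollary 2.6 (Entrywise bounds).** *If $\Gamma$ has degeneracy $k$ and $\kappa\ge1$, then*

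$$
\mathcal N_{\rm ent}(\Gamma,\kappa,\varepsilon)\le26\,\kappa\sum_{vw\in E}\sqrt{\min\{d_v,d_w\}}\,\log\frac{2n}\varepsilon\le26\,\kappa|E|\sqrt{2k}\,\log\frac{2n}\varepsilon .
$$

*Proof.* Take $r_v=\kappa\sqrt{d_v}$ in Theorem 2.4. For the second inequality we use the counting argument of Chiba and Nishizeki [11]. Repeatedly delete a vertex of least degree, assigning its remaining edges to it. Each vertex receives at most $k$ edges, so

$$
\sum_{vw\in E}\min\{d_v,d_w\}\le\sum_vkd_v=2k|E| .
$$

The Cauchy–Schwarz inequality finishes the proof. ∎

**Example 2.7 (Arrowhead matrices).** Let $K$ be an $m\times m$ block matrix whose non-zero entries have norm $\kappa$ and fill the diagonal, the first row and the first column. The cost (2) is $O(\kappa m)$. The Chambolle–Pock bound and the bound (1) are both of order $\kappa m^{3/2}$ in the worst case.

Without strong convexity we measure the error by

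$$
\mathcal G(u):=\sup_{w\in\operatorname{dom}G}\bigl[G(u)-G(w)+\langle Sw,u\rangle\bigr],
$$

which for (S) is the usual duality gap.

**Corollary 2.8 (Duality gap).** *Let the $G_v$ be convex, with $\operatorname{dom}G$ contained in the ball of radius $R$ about $u^0$. Suppose $\|SP_v\|\le r_v$, where now the $r_v$ are any positive numbers. For every $\eta>0$, we can find $u^+$ with $\mathbb E\,\mathcal G(u^+)\le\eta$ at the expected cost*

$$
O\Bigl(\Bigl(\sum_ec_e+\frac{R^2\mathcal R}\eta\Bigr)\log\Bigl(n+\frac{nR^2\max_vr_v}\eta\Bigr)\Bigr).
$$

*Proof.* Let $\gamma:=\eta/R^2$, $G^\gamma:=G+\frac\gamma2\|\cdot-u^0\|^2$ and $L:=\gamma+\sum_vr_v\ge\|S\|$. Let $u_\gamma$ solve (P) for $G^\gamma$. Divide this inclusion by $\gamma$ and apply Theorem 2.4 with the bounds $\max\{1,r_v/\gamma\}$ and $\sqrt\varepsilon=\gamma/(16L)$. Call the output $u$.

With two more queries per edge, compute $u^+:=(I+L^{-1}\partial G^\gamma)^{-1}(u-L^{-1}Su)$. Then $\|u^+-u_\gamma\|\le2\|u-u_\gamma\|$. The vector

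$$
\xi:=(LI-S)(u-u^+)\in\partial G^\gamma(u^+)+Su^+
$$

therefore satisfies $\|\xi\|\le6L\|u-u_\gamma\|$. For $w\in\operatorname{dom}G$,

$$
G(u^+)-G(w)+\langle Sw,u^+\rangle\le\langle\xi-\gamma(u^+-u^0),u^+-w\rangle\le2R\|\xi\|+\tfrac14\gamma R^2 .
$$

Hence $\mathbb E\,\mathcal G(u^+)\le12LR^2\sqrt\varepsilon+\eta/4=\eta$. ∎

## 3 Lower bounds

### 3.1 A problem on the tree of walks

Let $\Lambda$ be a subgraph of $\Gamma$ with $n_\Lambda$ vertices, $m_\Lambda$ edges, degrees $d_\Lambda(v)$, and minimum degree $k_\Lambda\ge1$. Let $X_0,X_1,\dots$ be the stationary simple random walk on $\Lambda$, so that $\mathbb P(X_0=v)=d_\Lambda(v)/(2m_\Lambda)$.

A *schedule* is a finite sequence of edges of $\Gamma$. It *reaches* the walk $(v_0,\dots,v_t)$ if $(v_0v_1,\dots,v_{t-1}v_t)$ is a subsequence of the schedule, not necessarily a contiguous one. Walks of length zero are always reached, and so is every initial segment of a reached walk. The *depth* $D_\Lambda$ is the largest $t$ for which $(X_0,\dots,X_t)$ is reached.

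The next result turns bounds on the depth into lower bounds for algorithms. For a single edge, the construction is the classical tridiagonal one; compare [23].

**Proposition 3.1.** *Let $\mathcal F$ be a finite family of such subgraphs. Let $\sigma_\Lambda>0$ and $\omega_\Lambda>0$ be given, with $\sum_\Lambda\omega_\Lambda=1$. There is a family of finite-dimensional problems with $u^0=0$, $G_v(u_v)=\frac12\|u_v\|^2-\langle\zeta_v,u_v\rangle$, and*

$$
\|S_{wv}\|\le\max_{\Lambda\ni vw}\frac{2\sigma_\Lambda}{\sqrt{k_\Lambda}},\qquad\|SP_v\|\le\max_{\Lambda\ni v}2\sigma_\Lambda, \tag{10}
$$

*on which every algorithm of accuracy $\varepsilon$ and expected cost at most $N$ satisfies*

$$
\varepsilon\ge\frac18\min\sum_{\Lambda\in\mathcal F}\omega_\Lambda\,\mathbb E\exp\Bigl(-\frac{D_\Lambda+1}{\sigma_\Lambda}\Bigr). \tag{LB}
$$

*The minimum is over all schedules of cost at most $2N$.*

*Proof.* Consider first one subgraph $\Lambda$, with $\sigma:=\sigma_\Lambda$, and fix a large integer $t_*$. Take an orthonormal vector $\mathbf e_p$ for every walk $p$ in $\Lambda$ of length at most $t_*$, and place it in the block of the last vertex of $p$. For a walk $p$ of length less than $t_*$ that ends at $v$, let

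$$
B\mathbf e_p:=d_\Lambda(v)^{-1/2}\sum_{w:\,vw\in\Lambda}\mathbf e_{pw},
$$

where $pw$ is $p$ extended by $w$. For walks of length $t_*$, let $B\mathbf e_p:=0$.

The non-zero vectors $B\mathbf e_p$ are orthonormal, so $\|B\|\le1$. Also $\|P_wBP_v\|\le k_\Lambda^{-1/2}$. The skew-adjoint operator $A:=\sigma(B^*-B)$ therefore has the pattern $\Lambda$ and satisfies (10).

The vectors

$$
\psi_t:=\sum_{p\text{ of length }t}\mathbb P\bigl((X_0,\dots,X_t)=p\bigr)^{1/2}\,\mathbf e_p\qquad(0\le t\le t_*)
$$

are orthonormal. They satisfy $B\psi_t=\psi_{t+1}$ and $B^*\psi_{t+1}=\psi_t$ for $t<t_*$, as well as $B^*\psi_0=0$. Let $q\in(0,1)$ solve $q^{-1}-q=1/\sigma$. Since $2\log(1/q)\le q^{-1}-q$, we have $q^2\ge e^{-1/\sigma}$. Set

$$
\zeta:=\sqrt{1-q^2}\,(1+\sigma q)\psi_0,\qquad u^\circ:=\sqrt{1-q^2}\sum_{t=0}^{t_*}q^t\psi_t .
$$

Direct calculation gives $(I+A)u^\circ-\zeta=-\sqrt{1-q^2}\,\sigma q^{t_*+1}\psi_{t_*}$. As $\|(I+A)^{-1}\|\le1$, the solution $\widetilde u:=(I+A)^{-1}\zeta$ is within $\sigma q^{t_*+1}$ of $u^\circ$.

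Hence $\|\widetilde u\|\to1$ as $t_*\to\infty$. Moreover, uniformly over schedules,

$$
\sum_{p\text{ not reached}}\widetilde u_p^{\,2}\ \longrightarrow\ (1-q^2)\sum_{t\ge0}q^{2t}\,\mathbb P(D_\Lambda<t)=\mathbb E\,q^{2(D_\Lambda+1)}\ge\mathbb E\,e^{-(D_\Lambda+1)/\sigma}. \tag{11}
$$

Now take the blockwise direct sum over $\Lambda\in\mathcal F$, multiplying each $\zeta$ by $\sqrt{\omega_\Lambda}$. Replicate and randomly rotate this problem as in Appendix A. These operations preserve (10).

By Markov's inequality, the algorithm stops at a cost of at most $2N$ with probability at least $1/2$. We apply Lemma A.1 with $M=\lfloor2N/\min_ec_e\rfloor$. With probability at least $1/4$, the algorithm then stops within this cost and has the squared error at least $\frac12\sum_{p\text{ not reached}}\widetilde u_p^{\,2}$. Thus

$$
\varepsilon\|\widetilde u\|^2\ge\frac18\min\sum_{p\text{ not reached}}\widetilde u_p^{\,2}.
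$$

Letting $t_*\to\infty$ and using (11), we obtain (LB). ∎

### 3.2 Row and column bounds

**Theorem 3.2.** *For every pattern, all bounds $r_v\ge1$, all costs $c_e>0$, and all $\varepsilon\in(0,1)$,*

$$
\frac14\,\mathcal R\log\frac1{60\varepsilon}\ \le\ \mathcal N(\Gamma,r,c,\varepsilon)\ \le\ 26\,\mathcal R\log\frac{2n}\varepsilon .
$$

*In particular, for $\varepsilon\le\min\{1/n,1/200\}$ the complexity is $\Theta(\mathcal R\log(1/\varepsilon))$, with absolute constants.*

The method (A) does not depend on $c$, so it is optimal for all costs simultaneously.

*Proof.* The upper bound is Theorem 2.4. For the lower bound, let $\mathcal F$ consist of the single edges $e=vw$, with $\sigma_e:=\frac12\min\{r_v,r_w\}$ and $\omega_e:=2c_e\sigma_e/\mathcal R$. By (10), the problems belong to the class.

The depth $D_e$ equals the number of occurrences of $e$ in the schedule, so $\sum_ec_eD_e\le2N$. Jensen's inequality in (LB) gives

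$$
\varepsilon\ge\frac18\exp\Bigl(-\frac{4N+2\sum_ec_e}{\mathcal R}\Bigr). \tag{12}
$$

The claim follows from $\sum_ec_e\le\mathcal R$ and $8\exp(2)<60$. ∎

**Remark 3.3 (Duality gap).** Corollary 2.8 is optimal up to its logarithm when $R^2\mathcal R/\eta\ge500\sum_ec_e$. To see this, note that (12) does not use $r_v\ge1$. Take $\gamma:=400\eta/R^2$, construct the problems for the bounds $r_v/\gamma$, and multiply $G$ and $S$ by $\gamma$. Scale $\zeta$ so that $\|\widehat u\|=R$, and restrict each $G_v$ to the ball of radius $\|\widehat u_v\|$. These radii do not depend on the rotations, and the solution does not change.

Since $\mathcal G(u)\ge\frac\gamma2\|u-\widehat u\|^2$, an expected gap of at most $\eta$ implies accuracy $1/200$. Then (12) gives $N\ge R^2\mathcal R/(500\eta)-\frac12\sum_ec_e$.

### 3.3 Entrywise bounds

In the preceding proof, each entry is as large as its row and column permit. The next result shows that many small entries can together be almost as hard.

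**Theorem 3.4.** *There is an absolute constant $c_0>0$ with the following property. For every pattern $\Gamma$, every family $\mathcal F$ of edge-disjoint subgraphs with $k_\Lambda\ge1$, all $\kappa\ge1$ and all $\varepsilon\le1/200$,*

$$
\mathcal N_{\rm ent}(\Gamma,\kappa,\varepsilon)\ge c_0\,\kappa\Bigl(|E|+\sum_{\Lambda\in\mathcal F}\frac{m_\Lambda\sqrt{k_\Lambda}}{\log(2n_\Lambda/k_\Lambda)}\Bigr)\log\frac1\varepsilon .
$$

*Proof.* Let an algorithm have accuracy $\varepsilon$ and expected cost at most $N$. The class contains all problems with $\|SP_v\|\le\kappa$. Theorem 3.2 therefore gives

$$
N\ge\tfrac14\kappa|E|\log\frac1{60\varepsilon}\ge\tfrac14|E| . \tag{13}
$$

Write $\lambda_\Lambda:=\log(2n_\Lambda/k_\Lambda)$, and let $\mathcal C$ be the sum over $\mathcal F$ in the statement. We apply Proposition 3.1 with

$$
\sigma_\Lambda:=\tfrac12\kappa\sqrt{k_\Lambda},\qquad\omega_\Lambda:=\frac{m_\Lambda\sqrt{k_\Lambda}}{\lambda_\Lambda\,\mathcal C}.
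$$

By (10), the entries have norm at most $\kappa$. If a schedule has $M_\Lambda$ terms in $\Lambda$, Lemma B.2 shows that

$$
D_\Lambda+1\le32\lambda_\Lambda(1+512M_\Lambda/m_\Lambda)
$$

with probability at least $1/8$. Edge-disjointness gives $\sum_\Lambda M_\Lambda\le2N$ and $\sum_\Lambda m_\Lambda\le|E|$. By (LB) and Jensen's inequality,

$$
\varepsilon\ge\frac1{64}\exp\Bigl(-\frac{64(|E|+1024N)}{\kappa\,\mathcal C}\Bigr).
$$

Since $|E|\le4N$, we get $64\cdot1028\,N\ge\kappa\,\mathcal C\log(1/(64\varepsilon))$. Together with (13) and $\varepsilon\le1/200$, this proves the claim. ∎

**Corollary 3.5 (Degeneracy).** *Let $\Gamma$ have degeneracy $k$, and let $\kappa\ge1$ and $\varepsilon\le\min\{1/n,1/200\}$. Then, for absolute constants $c_0,C_0>0$,*

$$
\frac{c_0\sqrt k}{\log(2n/k)}\ \le\ \max_{\Lambda\subset\Gamma}\frac{\mathcal N_{\rm ent}(\Lambda,\kappa,\varepsilon)}{\kappa\,m_\Lambda\log(1/\varepsilon)}\ \le\ C_0\sqrt k,
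$$

*where the maximum is over the sub-patterns of $\Gamma$.*

*Proof.* Every sub-pattern has degeneracy at most $k$, so Corollary 2.6 gives the upper bound. Some sub-pattern $\Lambda$ has minimum degree $k$. Apply Theorem 3.4 to it with $\mathcal F=\{\Lambda\}$. ∎

### 3.4 Examples of patterns

In these examples, $\kappa\ge1$ and $\varepsilon\le\min\{1/n,1/200\}$.

**Example 3.6 (Bounded degeneracy).** For forests, planar patterns, and patterns of bounded treewidth, $\mathcal N_{\rm ent}=\Theta(\kappa|E|\log(1/\varepsilon))$, whatever the maximum degree.

**Example 3.7 (Full block matrices).** For a full $m_1\times m_2$ block matrix with $m_1\le m_2$, we have $\mathcal N_{\rm ent}=\Theta(\kappa m_1^{3/2}m_2\log(1/\varepsilon))$. For the lower bound, split the columns into groups of between $m_1$ and $2m_1$ columns. The logarithms in Theorem 3.4 are then bounded.

**Example 3.8 (Equal numbers of entries).** Suppose every block row has $k_1$ non-zero entries and every block column has $k_2$. Both the minimum degree and the degeneracy equal $k=\min\{k_1,k_2\}$. However the entries are placed, $\mathcal N_{\rm ent}$ equals $\kappa|E|\sqrt k\log(1/\varepsilon)$ up to a factor $O(\log(2n/k))$.

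## Conclusion

For strongly convex problems with row and column bounds and blocks of unrestricted dimension, we have determined the cost of high-accuracy solution on every pattern, up to an absolute constant. Each entry has to be applied at a frequency given by the smaller of its two bounds, and a single non-linearly preconditioned iteration attains all these frequencies at once.

Under entrywise bounds, the degeneracy determines the worst cost per entry over sub-patterns, up to one logarithm. We have not determined the complexity of every individual pattern in that class. For a clique on $k+1$ vertices with $k^{3/2}$ leaves attached to each vertex, our bounds on $\mathcal N_{\rm ent}/(\kappa\log(1/\varepsilon))$ have the orders $k^{5/2}$ and $k^{11/4}$. Our lower bounds also need large blocks, and say nothing about the arithmetic complexity for scalar entries.

## Appendix A. Random rotations

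We show that unrestricted queries cannot recover the coordinates of walks that have not been reached. Random rotations are a standard tool for this purpose [20]. The argument below is close in spirit to the reduction to block Krylov methods in [10].

Let $A$, $\zeta$ and $\widetilde u$ be the direct sums from the proof of Proposition 3.1, and let $\mathcal P_v$ index the walks in block $v$. We use two properties. The vector $\zeta$ is supported on walks of length zero, and $A$ couples two walks only if one extends the other by one step.

Let $U_v$ be the space of real matrices with rows indexed by $\mathcal P_v$ and with $d$ columns, under the Frobenius norm. Fix a unit vector $\theta\in\mathbb R^d$. Let $O_v$ be independent Haar-distributed orthogonal maps of the $U_v$. The *rotated problem* has the entries

$$
S_{wv}\xi:=O_w^{-1}\bigl(A_{wv}\,O_v(\xi)\bigr)
$$

and the linear terms $O_v^{-1}(\zeta_v\theta^\top)$. The operators $S_{wv}$ and $SP_v$ have the same norms as $A_{wv}$ and $AP_v$. The solution is $\widehat u_v=O_v^{-1}(\widetilde u_v\theta^\top)$.

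**Lemma A.1.** *Fix an algorithm and an integer $M\ge0$, and let $d:=8(M+n)\max_v|\mathcal P_v|$. With probability at least $3/4$ the following holds. If the algorithm stops after at most $M$ queries, then its output satisfies*

$$
\|u-\widehat u\|^2\ge\frac12\sum_{p\text{ not reached}}\widetilde u_p^{\,2},
$$

*where the schedule is the sequence of queried edges.*

*Proof.* We sample the $O_v$ gradually while running the algorithm for at most $M$ queries. We maintain a subspace $W\subset\mathbb R^d$, initially $\{0\}$. Let $\mathcal M_v\subset U_v$ consist of the matrices whose row $p$ lies in $W+\mathbb R\theta$ if $p$ is currently reached, and in $W$ otherwise.

Our invariant is that $O_v^{-1}$ has been sampled on $\mathcal M_v$ and that, given the history, the $O_v$ are independent and uniform subject to these restrictions. Whenever $\mathcal M_v$ grows, we restore the invariant by sampling $O_v^{-1}$ on the new part from its conditional law. The initial restrictions determine the linear terms, and hence all the input of the algorithm.

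Suppose the algorithm submits $\xi\in U_v$. Let $\xi'$ be its component orthogonal to $O_v^{-1}\mathcal M_v$. Conditionally, $O_v\xi'$ is uniform on the sphere of radius $\|\xi'\|$ in $\mathcal M_v^\perp$. We draw a fresh standard Gaussian matrix $Y\in U_v$, let $Y^\perp$ be its projection onto $\mathcal M_v^\perp$, and set

$$
O_v\xi':=\|\xi'\|\,Y^\perp/\|Y^\perp\| .
$$

This has the correct conditional law. We then add the rows of $Y$ to $W$. The enlarged $\mathcal M_v$ contains $Y$ and the old $\mathcal M_v$, so it contains $O_v\xi$.

A row of $A_{wv}O_v(\xi)$ can now lie outside $W$ only if its walk is an initial segment of a reached walk, or extends a reached walk by the edge $vw$. All such walks are reached once this query is appended to the schedule. After that update, $A_{wv}O_v(\xi)\in\mathcal M_w$. The answer to the query is therefore determined by what has been sampled, and the invariant persists.

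We treat the $n$ blocks of the output as further submitted vectors, without extending the schedule. Then, for every unreached walk $p\in\mathcal P_v$, row $p$ of $O_v(u_v)$ lies in $W$. The same row of $O_v(\widehat u_v)$ is $\widetilde u_p\theta$. Hence

$$
\|u-\widehat u\|^2\ge\bigl(1-\|P_W\theta\|^2\bigr)\sum_{p\text{ not reached}}\widetilde u_p^{\,2}.
$$

All Gaussian rows may be taken in order from a list of $d/8$ independent Gaussian vectors. The span $W^*\supset W$ of this list is a uniformly random subspace, so $\mathbb E\|P_{W^*}\theta\|^2=1/8$. By Markov's inequality, $\|P_{W^*}\theta\|^2\le1/2$ with probability at least $3/4$. ∎

## Appendix B. Random walks as subsequences

We first consider lists of states in place of lists of edges. The energy argument is related to those used for the controlled diffusion of mass in [12, 17].

**Lemma B.1.** *Let $(Y_t)_{t\ge0}$ be a finite Markov chain whose kernel $Q$ is reversible with respect to a measure $\nu$. Fix a finite list of states in which $v$ occurs $R_v$ times. Let $J$ be the largest integer such that $(Y_0,\dots,Y_{J-1})$ is a subsequence of the list. Then*

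$$
\sum_v\nu_v\,\mathbb E[J\mid Y_0=v]\le2\sum_v\nu_vR_v .
$$

*Proof.* Build the list backwards from its end, and let $f_v:=\mathbb E[J\mid Y_0=v]$ for the current list. Initially $f=0$. Prepending $v$ changes only $f_v$, and changes it by $\mu:=1+(Qf)_v-f_v$.

By reversibility, the non-negative energy $\frac12\langle f,(I-Q)f\rangle_\nu$ changes by

$$
\nu_v\bigl[\mu(1-\mu)+\tfrac12(1-Q_{vv})\mu^2\bigr]\le\nu_v\bigl(\mu-\tfrac12\mu^2\bigr)\le\nu_v(2-\mu).
$$

Summing over the list gives $0\le2\sum_v\nu_vR_v-\sum_v\nu_vf_v$. ∎

The directed edges of a random walk do not form a reversible chain. We recover reversibility by observing the walk only after it has nearly forgotten its first step. The entropy estimate used for this is as in [6].

**Lemma B.2.** *Let $\Lambda$ have $n$ vertices, $m$ edges, and minimum degree $k\ge1$. If a schedule has $M$ terms in $\Lambda$, then*

$$
\mathbb P\Bigl(D_\Lambda+1\le32\log\frac{2n}k\,\Bigl(1+\frac{512M}m\Bigr)\Bigr)\ge\frac18 .
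$$

*Proof.* Discard the terms of the schedule outside $\Lambda$, and write $d_v$ for the degrees in $\Lambda$. Extend the walk to a stationary process indexed by $\mathbb Z$.

*Step 1: forgetting the first edge.* Let $H_j:=H(X_j\mid X_0)$ be the conditional entropy. Then $H_1\ge\log k$ and $H_j\le\log n$. By the Markov property and stationarity, the conditional mutual information satisfies $I(X_1;X_j\mid X_0)=H_j-H_{j-1}$. We can therefore fix $j$ with

$$
2\le j\le1+\lceil32\log(n/k)\rceil\le32\log(2n/k),\qquad I(X_1;X_j\mid X_0)\le\tfrac1{32}.
$$

Call an ordered pair $(v,v')$ *good* if the law of $X_1$ given $(X_0,X_j)=(v,v')$ is within total variation $1/4$ of the uniform law on the neighbours of $v$. By the inequalities of Pinsker and Markov, $(X_0,X_j)$ is good with probability at least $3/4$.

Let $Z_i:=X_{ij}$. This is a stationary reversible chain. Given $Z$, the segments of $X$ between consecutive multiples of $j$ are independent.

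*Step 2: releases.* Among the terms of the schedule incident to $v$, call every $\lceil d_v/4\rceil$-th one a *release* of $v$. List the released vertices in order of time, breaking ties arbitrarily. If $v$ has $R_v$ releases, then

$$
\sum_vd_vR_v\le8M. \tag{14}
$$

Match the edges of $X_0,X_1,\dots$ greedily to the schedule. Let $s_i$ be the position matched to the $(ij)$-th edge, with $s_0=0$, and with $s_i=\infty$ if there is no such position.

Suppose $s_i<\infty$ and $(Z_i,Z_{i+1})$ is good. Fewer than a quarter of the edges at $Z_i$ occur strictly between $s_i$ and the next release of $Z_i$, or after $s_i$ if no release remains. Condition on $Z$ and on the earlier segments. With probability at least $1/2$, the next edge of the walk is not one of these edges. In that case,

$$
s_{i+1}=\infty\quad\text{or}\quad Z_i\text{ has a release in }(s_i,s_{i+1}]. \tag{15}
$$

Using independent auxiliary randomness, choose a sub-event of (15) of conditional probability exactly $1/2$, and let $\chi_i$ be its indicator. In all other cases, and for $i<0$, let $\chi_i$ be a fresh fair bit. Each $\chi_i$ is fair given $Z$ and the preceding bits. The $\chi_i$ are therefore independent fair bits, independent of $Z$.

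*Step 3: a reversible chain.* Call $i\in\mathbb Z$ a *gate* if $\chi_i=1$ and both $(Z_i,Z_{i+1})$ and $(Z_i,Z_{i-1})$ are good. Given $Z_0$, the past and the future of $(Z,\chi)$ are independent, and have the same law after reflection. By Jensen's inequality, the numbers $\nu_v:=\mathbb P(0\text{ is a gate},\,Z_0=v)$ satisfy

$$
\sum_v\nu_v\ge\tfrac12\bigl(\tfrac34\bigr)^2>\tfrac14,\qquad\text{and clearly}\quad\nu_v\le\frac{d_v}{4m}. \tag{16}
$$

Given $Z_0$, the event that $0$ is a gate is the intersection of an event of the past, an event of the future, and $\{\chi_0=1\}$. The past and the future thus remain independent after conditioning on it. Together with $Z_0$, the past determines all earlier gates and the future determines all later ones. By Poincaré recurrence, every gate is almost surely followed by another. Hence the values of $Z$ at successive gates form a Markov chain on $\{v:\nu_v>0\}$.

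Its kernel $Q$ satisfies

$$
\nu_vQ_{vv'}=\sum_{i\ge1}\mathbb P\bigl(0\text{ and }i\text{ are consecutive gates},\ Z_0=v,\ Z_i=v'\bigr).
$$

The reflection $t\mapsto i-t$ shows that each term is symmetric in $v$ and $v'$. So $Q$ is reversible with respect to $\nu$.

For a gate $i$, let $J_i$ be the largest number of successive gates, starting from $i$, whose vertices form a subsequence of the list of releases. For other $i$, let $J_i:=0$. Lemma B.1, (14) and (16) give

$$
\mathbb EJ_i\le2\sum_v\nu_vR_v\le4M/m. \tag{17}
$$

*Step 4: counting gates.* Let $L:=\lfloor512M/m\rfloor+1$. Let $A$ be the number of gates in $\{0,\dots,L-1\}$, and let $\Omega:=\{D_\Lambda\ge Lj\}=\{s_L<\infty\}$.

On $\Omega$, property (15) shows that the vertices at these $A$ gates form a subsequence of the list of releases. Hence $\sum_{i=0}^{L-1}J_i\ge A^2/2$ on $\Omega$, and (17) gives

$$
\mathbb E[A^2\mathbf 1_\Omega]\le8LM/m .
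$$

Suppose $\mathbb P(\Omega)>7/8$. Since $A\le L$ and $\mathbb EA\ge L/4$ by (16), we would have $\mathbb E[A\mathbf 1_\Omega]\ge L/8$. Then $L^2/64\le8LM/m$, which contradicts the choice of $L$. Thus $D_\Lambda+1\le Lj$ with probability at least $1/8$. ∎
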